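# The best uniform improvement of seven asymmetric kernel c.d.f. estimators by a change of kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lafaye de Micheaux and Ouimet (2021) compared seven asymmetric kernel estimators of a cumulative distribution function (c.d.f.) on $[0,\infty)$ and, on the basis of simulations, recommended the lognormal and Birnbaum–Saunders kernels. We ask by what factor a change of kernel can reduce the mean integrated squared error (MISE) of each estimator simultaneously for all distributions with a finite positive mean. The bandwidth $b$ is nonrandom, and the competing kernel is any nonrandom function. We first show that evaluating the lognormal estimator at $e^{b/2}x$ instead of $x$ strictly lowers its MISE for every such distribution, every sample size $n$ and every $b>0$. No other kernel, up to null sets, does as well as the resulting one at all lognormal targets. When $b\to0$ and $nb\to\infty$, the best factor is $1-b/2+o(b)$ for the two recommended kernels. It is $1-\kappa_1b+o(b)$, with an explicit $\kappa_1\approx1.676$, for the inverse Gamma, inverse Gaussian and reciprocal inverse Gaussian kernels. For large $n$ and small, suitably matched bandwidths, the first two kernels also beat these three at every target. The factor equals $1$ for the Gamma kernel. For the Weibull kernel, its distance from $1$ is of order $b$ when $b\to0$ and $nb^2\to\infty$.

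*Keywords:* asymmetric kernels, admissibility, lower bound, mean integrated squared error, Mellin transform, lognormal, Birnbaum–Saunders

*MSC:* Primary 62G05; Secondary 62C15, 62G20

## 1. Introduction

Asymmetric kernels on the half-line were developed for density estimation by Chen (2000), Jin and Kawczak (2003) and Scaillet (2004), among others. Mombeni et al. (2021) used the Birnbaum–Saunders and Weibull kernels to estimate a c.d.f. Lafaye de Micheaux and Ouimet (2021) added five more kernels and gave MISE expansions for smooth targets. In their simulations on eight targets, the lognormal and Birnbaum–Saunders estimators were the best overall and were nearly tied.

Three lines of work bear on whether such estimators can be improved:

- Expansions at a fixed smooth target. See Jones (1990) for the choice of a symmetric kernel, and Hanebeck and Klar (2021) and Lyu et al. (2026) for Poisson weights. For densities, the effect of shifting an asymmetric kernel was studied by Igarashi and Kakizawa (2014), Hoffmann and Jones (2015) and Igarashi (2016), the last for the lognormal kernel.
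- Second-order minimax bounds over smoothness classes, see Golubev and Levit (1996).
- Exact Fourier formulas for convolution kernels, see Watson and Leadbetter (1963), Abdous (1993) and Chacón et al. (2014). Cline (1988) showed that a convolution kernel for density estimation can be improved unless its Fourier transform takes values in $[0,1]$. Geenens (2021) used the Mellin transform to construct and study density estimators on the half-line.

The first two lines require smoothness. Cline's theorem is qualitative, and it compares convolution kernels only with each other. To our knowledge, no earlier result determines how much can be gained over an asymmetric kernel c.d.f. estimator at all targets at once.

We answer this question for targets with a finite positive mean and competitors with an arbitrary nonrandom kernel. For the lognormal estimator we give an improvement that holds for every $n$ and $b$, together with a nonasymptotic lower bound. For five of the seven kernels we find the best uniform improvement, with its exact constant, as $b\to0$ and $nb\to\infty$. The two recommended kernels have the same constant, and the other three share a constant more than three times as large. We also settle the Gamma case and find the order of the improvement in the Weibull case.

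## 2. The models

Let $X_1,\dots,X_n$ be i.i.d. with c.d.f. $F$ on $[0,\infty)$. The seven estimators have the form

$$
\hat F^K_{n,b}(x)=\frac1n\sum_{i=1}^n\mathbb P(T_x\ge X_i\mid X_i),\qquad x>0,
$$

where $T_x$ is independent of the sample. For the Gamma kernel ($K=\mathrm{Gam}$), $T_x$ is Gamma with shape $x/b+1$ and scale $b$. For the other six kernels, $T_x=x/V$, where the law of $V$ does not depend on $x$. For the Weibull kernel (W), $V=\Gamma(1+b)E^{-b}$ with $E$ standard exponential. For the remaining five, the parametrizations of Lafaye de Micheaux and Ouimet (2021) give the following laws.

| Kernel | Density of $\log V$ at $y$, up to a constant | $a$ |
|---|---|---|
| Lognormal (LN) | $\exp\{-y^2/(2b)\}$ | 0 |
| Birnbaum–Saunders (B-S) | $\cosh(y/2)\exp\{-(\cosh y-1)/b\}$ | 0 |
| Inverse Gamma (IGam) | $\exp\{y-(e^y-1-y)/b\}$ | 1 |
| Inverse Gaussian (IGau) | $\exp\{y/2-(\cosh y-1)/b\}$ | 1 |
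| Reciprocal inverse Gaussian (RIG) | $\exp\{-y/2+(1-b/2)(e^y-1)-(\cosh y-1)/b\}$ | 1 |

*Table 1. The index $a$ is $0$ when $T_x$ has median $x$, and $1$ when $T_x$ has mean $x$.*

We add an eighth estimator,

$$
\hat F^{*}_{n,b}(x):=\hat F^{\mathrm{LN}}_{n,b}(e^{b/2}x)=\frac1n\sum_{i=1}^n\Phi\Big(\frac{\log(x/X_i)+b/2}{\sqrt b}\Big),
\tag{2.1}
$$

where $\Phi$ is the standard normal c.d.f. It is a c.d.f. whose mean is the sample mean. We let $\hat F^*_{n,0}$ be the empirical c.d.f. A *lognormal mixture estimator* is an average of the estimators $\hat F^*_{n,b}$ against a nonrandom probability law for $b\in[0,\infty)$. It is again a c.d.f.

The competitors are all the *kernel estimators*

$$
\hat F^H_n(x):=\frac1n\sum_{i=1}^nH(x,X_i),
$$

where $H$ is any real Borel function, which may depend on $n$ and $b$. We impose no positivity, smoothness or invariance on $H$. With $\mathrm{MISE}_F(\hat F):=\mathbb E\int_0^\infty(\hat F-F)^2\,dx$, the *best uniform factor* for the kernel $K$ is

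$$
R^K_{n,b}:=\inf_H\ \sup_{F\in\mathcal F}\ \frac{\mathrm{MISE}_F(\hat F^H_n)}{\mathrm{MISE}_F(\hat F^K_{n,b})}\le1,
\tag{2.2}
$$

where $\mathcal F$ is the set of c.d.f.s on $[0,\infty)$ with mean $0<\mu<\infty$.

## 3. Outline, assumptions and notation

### 3.1. Outline

Section 4 contains the finite-sample results for the LN kernel. Section 5 treats the five kernels of Table 1, and Section 6 treats the W and Gam kernels. The corresponding proofs are in Appendices A, B and C. Sections 7 and 8 discuss the results and conclude. Appendix D contains four technical lemmas.

### 3.2. Assumptions

1. The target $F$ belongs to $\mathcal F$. It need not have a density.
2. The bandwidth $b>0$ is nonrandom, and $b<1$ for the RIG and W kernels.

### 3.3. Notation

IV and ISB denote the integrated variance and the integrated squared bias. The letters $c$ and $C$ denote positive constants that may change from line to line. These constants, and those implied by $O(\cdot)$ and $\asymp$, are absolute unless stated otherwise. For $t\in\mathbb R$, put

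$$
s:=\tfrac12+it,\qquad q:=|s|^2=s(1-s)=\tfrac14+t^2,\qquad m(dt):=\frac{dt}{2\pi q}.
$$

Then $m$ is a Cauchy probability law, and for $Q>0$ and $0<b\le1$,

$$
m(q\ge Q)\asymp\min(1,Q^{-1/2}),\qquad \int\min(1,bq)\,dm\asymp\sqrt b.
\tag{3.1}
$$

## 4. Finite-sample improvement of the c.d.f. estimator with LN kernel

In this section, we show that (2.1) improves on the LN estimator and cannot itself be improved by a change of kernel.

**Theorem 4.1 (Bias and variance).** *For every $n\ge1$, $b>0$ and $F\in\mathcal F$,*

$$
\mathrm{IV}(\hat F^*_{n,b})=e^{-b/2}\,\mathrm{IV}(\hat F^{\mathrm{LN}}_{n,b}),\qquad
e^{-b/2}\,\mathrm{ISB}(\hat F^{\mathrm{LN}}_{n,b})\le\mathrm{ISB}(\hat F^*_{n,b})<\mathrm{ISB}(\hat F^{\mathrm{LN}}_{n,b}).
$$

*In particular,*

$$
e^{-b/2}\le\frac{\mathrm{MISE}_F(\hat F^*_{n,b})}{\mathrm{MISE}_F(\hat F^{\mathrm{LN}}_{n,b})}<1.
\tag{4.1}
$$

**Theorem 4.2 (Lower bound).** *Let $n\ge1$ and $b>0$. If $\mathrm{MISE}_F(\hat F^H_n)\le\mathrm{MISE}_F(\hat F^*_{n,b})$ for every lognormal $F$, then $H$ equals the kernel in (2.1) Lebesgue almost everywhere. Consequently,*

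$$
R^{\mathrm{LN}}_{n,b}\ge e^{-b/2}.
$$

## 5. Best uniform improvement for the LN, B-S, IGam, IGau and RIG kernels

In this section, we find the first-order term of (2.2) for the kernels of Table 1. Define

$$
\kappa_0:=\frac12,\qquad
\kappa_1:=1+\frac1\pi\int_0^\infty\Bigg(\sqrt{\frac{t^2+9/4}{t^2+1/4}}-1\Bigg)dt\approx1.676.
$$

**Theorem 5.1 (Best uniform factor).** *If $b\to0$ and $nb\to\infty$, then*

$$
R^K_{n,b}=
\begin{cases}
1-\kappa_0\,b+o(b),&K\in\{\mathrm{LN},\text{B-S}\},\\
1-\kappa_1\,b+o(b),&K\in\{\mathrm{IGam},\mathrm{IGau},\mathrm{RIG}\}.
\end{cases}
$$

*The same expansions hold if the infimum in (2.2) is restricted to lognormal mixture estimators, or if the supremum is restricted to lognormal targets.*

The conditions cover the MISE-optimal order $b\asymp n^{-2/3}$. The two groups of kernels can also be compared directly, one target at a time.

**Theorem 5.2 (Distribution-free ranking).** *There are absolute constants $\Lambda,b_0,n_0>0$ with the following property. Let $K\in\{\mathrm{IGam},\mathrm{IGau},\mathrm{RIG}\}$ and $K'\in\{\mathrm{LN},\text{B-S}\}$. For all $n\ge n_0$, $0<b\le b_0$ and $F\in\mathcal F$,*

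$$
\mathrm{MISE}_F\big(\hat F^{K'}_{n,\,b-\Lambda b^2}\big)<\mathrm{MISE}_F\big(\hat F^K_{n,b}\big).
$$

## 6. Best uniform improvement for the W and Gam kernels

In this section, we treat the two remaining kernels. The Weibull kernel has a standard deviation of order $bx$ rather than $\sqrt b\,x$, so its usual bandwidth is of order $n^{-1/3}$.

**Proposition 6.1 (Weibull kernel).** *If $b\to0$ and $nb^2\to\infty$, then eventually $cb\le1-R^{\mathrm W}_{n,b}\le Cb$.*

**Proposition 6.2 (Gamma kernel).** *For every $n\ge1$ and $b>0$, we have $R^{\mathrm{Gam}}_{n,b}=1$.*

## 7. Discussion of the results

At the usual bandwidths and a fixed smooth target, the estimators of Table 1 improve on the empirical c.d.f. by a relative amount of order $n^{-1/3}$. Theorem 5.1 shows that a further improvement valid at all targets is possible, but only of relative order $n^{-2/3}$. For the Weibull kernel, whose skewness does not vanish as $b\to0$, it is of order $n^{-1/3}$.

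All our lower bounds use only lognormal targets, which satisfy the smoothness and integrability assumptions of Lafaye de Micheaux and Ouimet (2021). The unfavourable targets change with $n$, so larger gains at a single fixed target are not excluded.

Proposition 6.2 is not an argument in favour of the Gamma kernel. With $b$ fixed, this estimator behaves like the empirical c.d.f. when the scale of the target is large, and the MISE of the empirical c.d.f. cannot be reduced by a uniform factor within our class.

The results have three limitations.

- They do not cover data-driven bandwidths or other nonlinear procedures. In the simulations of Lafaye de Micheaux and Ouimet (2021), each kernel has its own estimated bandwidth, and a few rows reverse the order in Theorem 5.2.
- We have not computed the constants in Theorem 5.2.
- For the Weibull kernel we obtain only the order, and the improving kernel may be signed.

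## 8. Conclusion

With a nonrandom bandwidth and a target of finite positive mean, the estimator (2.1) always has a smaller MISE than the lognormal estimator, at no extra computational cost. No kernel reduces the MISE of the lognormal estimator by a uniform factor below $e^{-b/2}$, and this bound is sharp to first order when $b\to0$ and $nb\to\infty$. For large $n$ and small matched bandwidths, the advantage of the LN and B-S kernels over the IGam, IGau and RIG kernels holds for every such target.

## Appendix A. Proof of the results for the LN kernel

All the proofs use the formula of Lemma D.1. An estimator with $T_x=x/V$ has the *multiplier* $\phi(t):=\mathbb E V^s$, and

$$
\mathrm{MISE}_F=\frac\mu n\,r(\phi,\rho),\qquad
r(\phi,\rho):=\int\big\{|\phi|^2(1-\rho)+n|1-\phi|^2\rho\big\}\,dm,
\tag{A.1}
$$

where $\rho(t):=|\mathbb EX_1^s|^2/\mu\in[0,1]$. The two terms correspond to IV and ISB. The multiplier of $\hat F^*_{n,b}$ is $e^{b(s^2-s)/2}=e^{-bq/2}$. Hence the multipliers of lognormal mixture estimators are the functions $\mathbb Ee^{-\tau q}$, where $\tau\ge0$ is a random variable.

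**Proof of Theorem 4.1.** Put $\beta=b/8$, $w=bt^2/2$ and $\theta=bt/4$, so that $\theta^2=\beta w$. The two multipliers are

$$
\phi=e^{bs^2/2}=e^{\beta-w+2i\theta},\qquad \psi=e^{-\beta-w}.
$$

The variance identity follows from $\psi^2=e^{-b/2}|\phi|^2$. Since $|bs^2/2|=\beta+w$,

$$
|1-\phi|\le(\beta+w)\int_0^1e^{u(\beta-w)}\,du\le e^{2\beta}(1-\psi),
$$

which gives the first bias inequality.

For the strict inequality, let $\Delta=|1-\phi|^2-(1-\psi)^2$. Expanding the squares gives

$$
\Delta=4\sinh\beta\,(\cosh\beta-1)e^{-2w}+4e^{\beta-w}\Big[\sin^2\theta-\tfrac12(1-e^{-2\beta})(1-e^{-w})\Big].
\tag{A.2}
$$

We claim that the bracket is nonnegative when $|\theta|\le2$. For $|\theta|\le1$, the inequality $1-e^{-u}\le u/(1+u/2)$, valid for $u\ge0$, yields

$$
\tfrac12(1-e^{-2\beta})(1-e^{-w})\le\frac{\beta w}{(1+\beta)(1+w/2)}\le\frac{\theta^2}{1+\theta^2/2}\le\theta^2-\frac{\theta^4}3\le\sin^2\theta.
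$$

For $1\le|\theta|\le2$, the claim follows from $\sin^2\theta\ge1/2$.

If $|\theta|>2$, then $w>4/\beta$, and the second term of (A.2) is at least

$$
-4\sinh\beta\;e^{-w}\ge-4\sinh\beta\;e^{-2/\beta}e^{-w/2}.
$$

Therefore, for all $t$,

$$
\Delta\ge4\sinh\beta\,\Big\{\frac{\beta^2}2e^{-2w}-e^{-2/\beta}e^{-w/2}\Big\}.
$$

Lemma D.2 gives $\int e^{-w/2}\rho\,dm\le2\int e^{-2w}\rho\,dm$. It follows that

$$
\int\Delta\rho\,dm\ge2\sinh\beta\,\big(\beta^2-4e^{-2/\beta}\big)\int e^{-2w}\rho\,dm.
$$

The right side is positive, because $\beta e^{1/\beta}\ge e>2$ and $\rho$ is continuous with $\rho(0)>0$. ∎

**Proof of Theorem 4.2.** The first assertion is Lemma D.3(ii) with $\tau=b/2$. If $R^{\mathrm{LN}}_{n,b}<e^{-b/2}$, then by (4.1) some kernel estimator is strictly better than $\hat F^*_{n,b}$ at every lognormal target. This contradicts the first assertion. ∎

## Appendix B. Proof of the results for the LN, B-S, IGam, IGau and RIG kernels

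Let $\phi$ be the multiplier of a kernel in Table 1, and let $a$ be its index. Put

$$
g:=|s||s+a|=\sqrt{q(q+2a)},\qquad \psi:=e^{-bg/2},\qquad D:=\frac{1+a}2+g-q.
\tag{B.1}
$$

Then $a/2\le g-q\le a$, $g\le3q$ and $\int D\,dm=\kappa_a$. For $b\le1$,

$$
1-\psi\asymp\min(1,bq),\qquad 1-\psi\ge cb,\qquad \int(1-\psi)\,dm\le C\sqrt b.
\tag{B.2}
$$

By Lemma D.4, there is a constant $C_0$ such that, for small $b$ and all $t$,

$$
\big||1-\phi|^2-(1-\psi)^2\big|\le C_0b(1-\psi)^2,\qquad
\big||\phi|^2-\psi^2-bD\big|\le C_0b(1-\psi).
\tag{B.3}
$$

As a function of $q\ge0$, $g$ vanishes at $0$ and has a completely monotone derivative. This is clear for $a=0$. For $a=1$,

$$
g'(q)=\{1-(1+q)^{-2}\}^{-1/2}=\sum_{k\ge0}\binom{2k}k4^{-k}(1+q)^{-2k}.
$$

If a function $G$ has these two properties, then $e^{-G}$ is the Laplace transform of a probability law on $[0,\infty)$ (Feller, 1971, Section XIII.4). Thus, for $0\le\eta\le1$,

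$$
\psi_\eta:=\exp\big\{-\tfrac b2\big((1-\eta)g+\eta q\big)\big\}
$$

has the form $\mathbb Ee^{-\tau q}$. Moreover, $\tau>0$ almost surely, since $\psi_\eta\to0$ as $q\to\infty$.

**Proof of Theorem 5.1.** *Lower bound.* Let $\bar\rho=\psi/\{\psi+n(1-\psi)\}$. Lemma D.3(i), which uses only lognormal targets, gives

$$
R^K_{n,b}\ge\frac{r(\psi,\bar\rho)}{r(\phi,\bar\rho)},\qquad r(\psi,\bar\rho)=\int\psi(1-\bar\rho)\,dm.
\tag{B.4}
$$

By (B.2), $\bar\rho\le C/(nb)\to0$, and so $r(\psi,\bar\rho)\to1$. Since $n\bar\rho(1-\psi)\le1$, (B.3) gives

$$
r(\phi,\bar\rho)-r(\psi,\bar\rho)\le b\int D\,dm+2C_0b\int(1-\psi)\,dm=\kappa_ab+O(b^{3/2}).
$$

Hence $R^K_{n,b}\ge1-\kappa_ab-o(b)$.

*Upper bound.* Fix $0<\eta<1/6$, and put

$$
\lambda=1-(\kappa_a-3\eta)b,\qquad C_1=C_0+3,\qquad \tilde\psi=C_1b+(1-C_1b)\psi_\eta.
$$

Assume that $C_1b\le1/2$. Then $\tilde\psi$ is the multiplier of a lognormal mixture estimator that gives weight $C_1b$ to the empirical c.d.f.

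We have $a\eta b\psi/4\le\psi_\eta-\psi\le\eta b$. Consequently,

$$
(1-\tilde\psi)^2\le(1-C_1b)\Big\{(1-\psi)^2-\frac{a\eta b}4\psi(1-\psi)\Big\},\qquad
\tilde\psi^2\le\psi^2+2\eta b+2C_1b(1-\psi).
$$

Since $1-2b\le\lambda\le1$, combining these bounds with (B.2) and (B.3) gives

$$
\lambda|1-\phi|^2-(1-\tilde\psi)^2\ge b\Big\{(1-\psi)^2+\frac{a\eta}8\psi(1-\psi)\Big\},
$$

$$
\lambda|\phi|^2-\tilde\psi^2\ge b\{D-\kappa_a+\eta-C(1-\psi)\}.
$$

For every target, it follows that

$$
\frac{\lambda r(\phi,\rho)-r(\tilde\psi,\rho)}b\ge\int(D-\kappa_a+\eta)(1-\rho)\,dm+n\int\Big\{(1-\psi)^2+\frac{a\eta}8\psi(1-\psi)\Big\}\rho\,dm-C\sqrt b.
\tag{B.5}
$$

Suppose that $a=1$. Then $D-\kappa_1+\eta$ is at most $1$ and has integral $\eta$, while the expression in braces is at least $\eta(1-\psi)/8\ge c\eta b$. The right side of (B.5) is therefore at least

$$
\eta+(c\eta nb-1)\int\rho\,dm-C\sqrt b.
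$$

Suppose that $a=0$. Then $D\equiv\kappa_0$, and for large $n$ the right side of (B.5) is at least

$$
\int\min\{\eta,n(1-\psi)^2\}\,dm-C\sqrt b\ge c\eta\min(1,n^{1/4}\sqrt b)-C\sqrt b.
$$

Here we applied (3.1) to the set $\{bq\ge Cn^{-1/2}\}$, on which the integrand equals $\eta$.

In both cases the bound is eventually positive, simultaneously for all $F\in\mathcal F$. Thus $R^K_{n,b}\le\lambda$ eventually. Letting $\eta\to0$ completes the proof. ∎

**Proof of Theorem 5.2.** Let $\phi,\psi,g,D$ refer to $K$, so that $a=1$. Let $\phi'$ be the multiplier of $K'$ at the bandwidth $b'=b-\Lambda b^2$, and put $\psi'=e^{-b'q/2}$ and $v=bq$. We take $\Lambda=6C_0e^{3A/2}$, where $A\ge1$ is fixed below, and assume that $\Lambda b\le1/2$.

*Bias.* We have $\psi'-\psi\ge b\psi(1+2\Lambda v)/4$. Applying (B.3) to both kernels gives

$$
|1-\phi|^2-|1-\phi'|^2\ge b(1-\psi)\Big\{\frac\psi4+\frac{\Lambda v\psi}2-2C_0(1-\psi)\Big\}\ge\frac b4\psi(1-\psi)-2C_0b\,\mathbf 1_{\{v>A\}}.
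\tag{B.6}
$$

The last step uses $\psi\ge e^{-3v/2}$ and $1-\psi\le3v/2$.

Let $N(u)=\int e^{-ut^2}\rho\,dt$. Since $\psi(1-\psi)\ge ve^{-3v}/2$, we have $\int\psi(1-\psi)\rho\,dm\ge cbN(3b)$. On the other hand, Lemma D.2 gives $N(by)\le(1+\sqrt{3/y})N(3b)$ for all $y>0$. Hence

$$
\int_{\{v>A\}}\rho\,dm\le\frac b\pi\int\frac{\rho\,dt}{A+bt^2}=\frac b\pi\int_0^\infty e^{-Ay}N(by)\,dy\le CA^{-1/2}\,bN(3b).
$$

We can therefore fix an absolute constant $A$ for which (B.6) implies

$$
\int\big(|1-\phi|^2-|1-\phi'|^2\big)\rho\,dm\ge\frac b8\int\psi(1-\psi)\rho\,dm.
$$

*Variance.* We have $\psi'^2-\psi^2\le b(g-q)+\Lambda bve^{-v/2}$ and $D=1+g-q$. By (B.2) and (B.3),

$$
|\phi|^2-|\phi'|^2\ge b\big\{\tfrac12-C(1-\psi)\big\}.
$$

Adding the two parts, we obtain

$$
\frac{r(\phi,\rho)-r(\phi',\rho)}b\ge\int\min\Big\{\frac12,\frac n8\psi(1-\psi)\Big\}\,dm-C\sqrt b.
$$

The integrand equals $1/2$ on a set $\{C/n\le v\le1\}$. By (3.1), the right side is at least $c\min(1,\sqrt{nb})-C\sqrt b$. This is positive for $n\ge n_0$ and $b\le b_0$, with suitable absolute $n_0$ and $b_0$. ∎

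## Appendix C. Proof of the results for the W and Gam kernels

**Proof of Proposition 6.1.** The variable $Y=\log V=\log\Gamma(1+b)-b\log E$ satisfies $\mathbb EY=O(b^2)$ and $\mathbb E[Y^2e^{|Y|/2}]=O(b^2)$. By Taylor's formula and the boundedness of $\mathbb E\sqrt V$, its multiplier satisfies $|1-\phi|\le C\min(1,b^2q)$.

For the lower bound on $R^{\mathrm W}_{n,b}$, apply Lemma D.3(i) with $\psi=e^{-b^2q}$ to obtain (B.4). Since $nb^2\to\infty$, we have $r(\psi,\bar\rho)\to1$. From $|1-\phi|\le C(1-\psi)$ and $n\bar\rho(1-\psi)\le1$, we get

$$
r(\phi,\bar\rho)-r(\psi,\bar\rho)\le C\int(1-\psi)\,dm\le Cb.
$$

Hence $1-R^{\mathrm W}_{n,b}\le Cb$ eventually.

For the upper bound, we replace $\phi$ by a multiplier with values in $[0,1]$, in the spirit of Cline (1988). Let $\phi_0=(1-|1-\phi|)_+$, so that $\phi_0\le|\phi|$ and $1-\phi_0\le|1-\phi|$. For a small $\varepsilon>0$, put $\tilde\psi=\phi_0+2\varepsilon b(1-\phi_0)$ and $\lambda=1-\varepsilon b$. By Lemma D.1, $\tilde\psi$ is the multiplier of a kernel estimator. Moreover,

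$$
\lambda|1-\phi|^2-(1-\tilde\psi)^2\ge\varepsilon b|1-\phi|^2,\qquad
\lambda|\phi|^2-\tilde\psi^2\ge|\phi|^2-\phi_0^2-C\varepsilon b.
$$

As $b\to0$, $\phi(z/b)$ converges locally uniformly to the characteristic function $\chi(z)$ of the centred Gumbel law. This law is not symmetric, so $\operatorname{Im}\chi\ne0$ on some compact interval $J\subset(0,\infty)$ of positive length. On $J$ we have $|\chi|>(1-|1-\chi|)_+$ and $\chi\ne1$. For small $b$, both $|\phi|^2-\phi_0^2$ and $|1-\phi|^2$ are thus at least $c$ on the set $\{bt\in J\}$, whose $m$-measure is at least $cb$. For every target,

$$
\lambda r(\phi,\rho)-r(\tilde\psi,\rho)\ge cb\min(1,n\varepsilon b)-C\varepsilon b.
$$

This is eventually positive if $\varepsilon$ is a small enough constant. ∎

**Proof of Proposition 6.2.** Let $P$ be Poisson with mean $y/b$. The relation between Gamma and Poisson probabilities, together with monotonicity in the shape parameter, gives

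$$
\mathbb P(bP>x+b)\le\mathbb P(T_x<y)\le\mathbb P(bP>x).
$$

Therefore

$$
\int_0^\infty\mathbb P(T_x<y)\,dx\le y,\qquad
\int_0^\infty\big|\mathbb P(T_x<y)-\mathbf 1_{\{x<y\}}\big|\,dx\le\mathbb E|bP-y|+b\le\sqrt{by}+b.
$$

It follows that $\mathrm{MISE}_F(\hat F^{\mathrm{Gam}}_{n,b})\le2\mu$ and $\mathbb E\int(\hat F^{\mathrm{Gam}}_{n,b}-\hat F^*_{n,0})^2dx\le\sqrt{b\mu}+b$. So, for fixed $n$ and $b$, the quantity $n\,\mathrm{MISE}_F(\hat F^{\mathrm{Gam}}_{n,b})/\mu$ is bounded, and it equals $r(1,\rho)+o(1)$ as $\mu\to\infty$, uniformly in $F$.

Lemma D.3(i) now applies with $\phi\equiv1$. For every random variable $\tau>0$, it gives

$$
R^{\mathrm{Gam}}_{n,b}\ge\frac{\int\psi(1-\bar\rho)\,dm}{\int(1-\bar\rho)\,dm},\qquad\psi=\mathbb Ee^{-\tau q}.
$$

Let $\tau$ equal $1$ with probability $\varepsilon$ and $\varepsilon'$ otherwise. As $\varepsilon'\to0$, $\psi$ tends to $1-\varepsilon(1-e^{-q})\in[1-\varepsilon,1)$. By dominated convergence, $R^{\mathrm{Gam}}_{n,b}\ge1-\varepsilon$. Since $\varepsilon\in(0,1)$ is arbitrary, the result follows. ∎

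## Appendix D. Technical lemmas

The first lemma is the Mellin analogue of the Fourier formula in Abdous (1993) and Chacón et al. (2014).

**Lemma D.1.** *Formula (A.1) holds whenever $\mathbb E\sqrt V<\infty$. More generally, every bounded Borel function with $\phi(-t)=\overline{\phi(t)}$ is the multiplier of a kernel estimator whose MISE is given by (A.1).*

*Proof.* Let $\mathcal Mh(t)=s\int_0^\infty x^{s-1}h(x)\,dx$. By Plancherel's theorem in the variable $\log x$, the map $\mathcal M$ extends to a unitary map from $L^2(0,\infty)$ onto $L^2(m)$. It sends the survival function of a variable $Z\ge0$ with $\mathbb E\sqrt Z<\infty$ to $\mathbb EZ^s$.

Put $h=\mathcal M^{-1}\phi$, which is real, and let $H(x,y)=1-h(x/y)$, with $H(x,0)=1$. When $\phi=\mathbb EV^s$, this is the kernel with $T_x=x/V$. The integrated squared error of $\hat F^H_n$ equals

$$
\int\Big|\phi\cdot\frac1n\sum_{i=1}^nX_i^s-\mathbb EX_1^s\Big|^2dm.
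$$

Taking expectations and using $|X_1^s|^2=X_1$ gives (A.1). ∎

The second lemma is a Gaussian form of Wiener's majorant principle for positive definite functions, see Shapiro (1975).

**Lemma D.2.** *Let $P=\rho$ or $P=\rho/q$. For all $u,v>0$,*

$$
\int e^{-ut^2}P\,dt\le\max\big(1,\sqrt{v/u}\big)\int e^{-vt^2}P\,dt.
$$

*Proof.* If $u\ge v$, this follows from $P\ge0$. For the other case, note that

$$
\mu\rho(t)=\mathbb E\big[\sqrt{X_1X_2}\,e^{it\log(X_1/X_2)};\,X_1X_2>0\big],\qquad \frac1q=\int e^{ity}e^{-|y|/2}\,dy.
$$

So $P$ is the Fourier transform of a finite positive measure $\nu$. Then $\sqrt u\int e^{-ut^2}P\,dt=\sqrt\pi\int e^{-y^2/(4u)}\,\nu(dy)$, which is nondecreasing in $u$. ∎

The third lemma gives all the lower bounds. It shows that a lognormal mixture estimator is the best kernel estimator on average over an explicit family of lognormal targets. The averaging over scales is the Hunt–Stein device, and part (ii) follows the method of Blyth (1951) and Stein (1959).

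Let $F_{u,\sigma}$ be the law of $e^{u+Y}$, where $Y\sim\mathcal N(-\sigma^2/2,\sigma^2)$. Its mean is $e^u$, and its function $\rho$ is $e^{-\sigma^2q}$.

**Lemma D.3.** *Let $\tau>0$ be a random variable, $\psi=\mathbb Ee^{-\tau q}$ and $\bar\rho=\psi/\{\psi+n(1-\psi)\}$. For a kernel $H$, put*

$$
L(u,\sigma)=ne^{-u}\,\mathrm{MISE}_{F_{u,\sigma}}(\hat F^H_n),
$$

*and assume that $\sup_{u\in\mathbb R}L(u,1)<\infty$.*

*(i) Suppose that $L(u,\sigma)\le R\,r(\phi,e^{-\sigma^2q})+\epsilon(u)$ for all $u\ge0$ and $\sigma>0$, where $R<\infty$, the functions $\phi$ and $\epsilon$ are bounded, and $\epsilon(u)\to0$ as $u\to\infty$. Then*

$$
R\,r(\phi,\bar\rho)\ge r(\psi,\bar\rho)=\int\psi(1-\bar\rho)\,dm.
$$

*(ii) Suppose that $\tau$ is constant and that $L(u,\sigma)\le r(\psi,e^{-\sigma^2q})$ for all $u\in\mathbb R$ and $\sigma>0$. Then $H$ is almost everywhere the kernel of $\hat F^*_{n,2\tau}$.*

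*Proof.* Constants in this proof may depend on $n$ and $H$.

*Step 1: the prior.* Let $\sigma^2=\tau_1+\dots+\tau_N$, where the $\tau_j$ are independent copies of $\tau$, and $N$ is independent of them with $\mathbb P(N=k)=n^{-1}(1-n^{-1})^{k-1}$ for $k\ge1$. Summing the geometric series gives

$$
\mathbb Ee^{-\sigma^2q}=\bar\rho,\qquad\psi(1-\bar\rho)=n(1-\psi)\bar\rho.
\tag{D.1}
$$

The second identity yields the stated value of $r(\psi,\bar\rho)$. Since $r$ is affine in $\rho$, the first yields $\mathbb E\,r(\phi,e^{-\sigma^2q})=r(\phi,\bar\rho)$.

*Step 2: the form of a competitor.* For any target, $n\,\mathrm{MISE}_F(\hat F^H_n)\ge\mathbb E\|H(\cdot,X_1)-F\|_2^2$. Hence

$$
\mathbb E\|1-H(\cdot,X_1)\|_2^2\le2n\,\mathrm{MISE}_F(\hat F^H_n)+2\mu.
$$

Apply this to the targets $F_{u,1}$. It shows that $1-H(\cdot,e^y)\in L^2$ for almost every $y$, so we may write

$$
\mathcal M\{1-H(\cdot,e^y)\}(t)=e^{sy}\{\psi(t)+d(y,t)\}.
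$$

It also shows that $\delta(y):=\|d(y,\cdot)\|_{L^2(m)}$ satisfies

$$
\sup_{u\in\mathbb R}\int_u^{u+1}\delta(y)^2\,dy<\infty.
\tag{D.2}
$$

*Step 3: expansion of the risk.* Fix $\sigma$, and write $d=d(u+Y,t)$ and $M=\mathbb Ee^{sY}=e^{-\sigma^2q/2}$. Since $\mathcal M$ is unitary,

$$
L(u,\sigma)=\int\Big\{\operatorname{Var}\big(e^{sY}(\psi+d)\big)+n\big|\mathbb E[e^{sY}(\psi-1+d)]\big|^2\Big\}\,dm.
$$

Expanding in $d$, and using $n\ge1$ in the quadratic term, we get

$$
L(u,\sigma)\ge r(\psi,M^2)+2\operatorname{Re}\int\mathbb E[k\,d]\,dm+\mathbb E[e^Y\delta(u+Y)^2],
\tag{D.3}
$$

where

$$
k=\psi(e^Y-Me^{sY})-n(1-\psi)Me^{sY},\qquad |k|\le\bar k:=e^Y+ne^{Y/2}.
$$

*Step 4: averaging.* From now on, expectations also average over $\sigma$. We have $\mathbb E\bar k\le1+n$, and (D.1) gives $\mathbb Ek=0$ for every $t$. For a bounded interval $I$, it follows that

$$
\int_I\mathbb E[k\,d(u+Y,t)]\,du=\mathbb E\Big[k\Big(\int_{I+Y}d(y,t)\,dy-\int_Id(y,t)\,dy\Big)\Big].
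$$

Fubini's theorem applies here, and to the integral in $t$, by (D.2). Thus (D.3) gives

$$
\int_I\{\mathbb EL(u,\sigma)-r(\psi,\bar\rho)\}\,du\ge\int_I\mathbb E[e^Y\delta(u+Y)^2]\,du-B_I,
\tag{D.4}
$$

where

$$
B_I:=2\,\mathbb E\Big[\bar k\int_{I\triangle(I+Y)}\delta(y)\,dy\Big]\le C\,\mathbb E\big[\bar k\,\{1+\min(|Y|,|I|)\}\big].
$$

The last bound follows from (D.2), because the symmetric difference consists of two intervals of length $\min(|Y|,|I|)$.

For (i), take $I=[0,A]$. By dominated convergence, $B_I/A\to0$ as $A\to\infty$. Dividing (D.4) by $A$ and using the hypothesis proves the claim.

For (ii), take $I=[-A,A]$. The left side of (D.4) is nonpositive. Since $\mathbb E\sigma^2=n\tau<\infty$, we have $\mathbb E[\bar k|Y|]<\infty$, so $B_I$ is bounded in $A$. Letting $A\to\infty$ and using $\mathbb Ee^Y=1$, we obtain

$$
\int_{\mathbb R}\delta^2\,dy\le\liminf_{A\to\infty}B_I<\infty.
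$$

For each fixed $Y$, the integral of $\delta$ over $I\triangle(I+Y)$ therefore tends to $0$. By dominated convergence, $B_I\to0$. Hence $\delta=0$ almost everywhere. ∎

The last lemma compares the five multipliers with $\psi$, uniformly over all frequencies.

**Lemma D.4.** *For each kernel in Table 1, the bounds (B.3) hold for all small $b$ and all $t\in\mathbb R$.*

*Proof.* *Step 1: expansion of the multiplier.* Put $y=\sqrt b\,z$. Let $\xi=-1/6$ for IGam and $\xi=0$ for the other kernels. For $|y|\le1$, Taylor's formula shows that each function in Table 1 equals

$$
e^{-z^2/2}\Big\{1+\sqrt b\Big(\frac{az}2+\xi(z^3-3z)\Big)\Big\}+O\big(b(1+z^6)e^{-z^2/3}\big).
$$

For $|y|>1$ and small $b$, it is $O(e^{-c|y|/b})$. The term of order $\sqrt b$ is odd, so the integral over $z$ is $\sqrt{2\pi}+O(b)$. Hence the density $p$ of $b^{-1/2}\log V$ satisfies $\int e^{|z|}|p-p_0|\,dz=O(b)$, where

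$$
p_0(z)=\Phi'(u)\{1+\xi\sqrt b\,(u^3-3u)\},\qquad u=z-a\sqrt b/2.
$$

For complex $\zeta$ with $|\operatorname{Re}\zeta|\le1$, define

$$
\mathcal E(\zeta)=\int e^{\sqrt b\,\zeta z}(p-p_0)\,dz=\mathbb EV^\zeta-e^{b\zeta(\zeta+a)/2}(1+\xi b^2\zeta^3).
$$

Then $\mathcal E(\zeta)=O(b)$ and $\mathcal E(\zeta)=\zeta\mathcal E'(0)+O(b^2|\zeta|^2)$. If $a=0$, symmetry gives $\mathcal E'(0)=0$. If $a=1$, then $\mathbb EV^{-1}=1$, so $\mathcal E(-1)=\xi b^2$ and $\mathcal E'(0)=O(b^2)$. In both cases,

$$
\phi=e^{bs(s+a)/2}(1+\xi b^2s^3)+O\big(b\min(1,bq)\big).
\tag{D.5}
$$

*Step 2: modulus and phase.* Put $x=bg/2\asymp bq$ and $h=bD/2\asymp b$, so that $\psi=e^{-x}$ and $h=O(x)$. The number $bs(s+a)/2$ has modulus $x$ and real part $h-x$. Its imaginary part, $b(1+a)t/2$, therefore has square $2xh-h^2$. Since $s^3=-it^3+O(q)$, (D.5) becomes

$$
\phi=e^{h-x+i\vartheta}+O\big(b\min(1,x)\big),\qquad\vartheta=\tfrac12b(1+a)t-\xi b^2t^3,
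\tag{D.6}
$$

and

$$
\vartheta^2=2xh-h^2+O(bx^2+bx^3).
$$

It follows that

$$
|\phi|^2=\psi^2e^{bD}+O\big(b\min(1,x)\big)=\psi^2+bD+O\big(b\min(1,x)\big).
$$

Since $\min(1,x)\asymp1-\psi$, this is the second bound in (B.3).

For the first bound, write

$$
|1-e^{h-x+i\vartheta}|^2=(1-e^{h-x})^2+2e^{h-x}(1-\cos\vartheta).
$$

If $x\ge1$, the right side is $(1-\psi)^2+O(b)$. If $x\le1$, its two terms are, respectively,

$$
(1-\psi)^2-2xh+h^2+O(bx^2)\qquad\text{and}\qquad2xh-h^2+O(bx^2).
$$

Their sum is $(1-\psi)^2+O(bx^2)$. The remainder in (D.6) changes $|1-\phi|^2$ by $O(b\min(1,x)^2)$, so the first bound in (B.3) follows. ∎
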